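# Distribution-Dependent Optimality of the Good-Turing Estimator up to a Bounded Total Loss

Claude

*Autonomous unpublished manuscript*

***Abstract*— The Good-Turing estimator forecasts whether the next symbol of an i.i.d. source will be new, or one seen $1,\dots,k-1$ times. We fix $k$ and score its add-one version by logarithmic loss along the whole sample. We ask whether an estimator that ignores the names of symbols can save an unbounded amount, if it is told the accrual function $F$ up to an error $o(\Delta)$. We assume a positive lower accrual rate and a polynomially regular $\Delta\le F$. If $\int_0 F/\Delta^2\,dx$ diverges, then blending Good-Turing with a trivial estimator saves an unbounded amount on every compatible distribution. If the integral converges with an extra factor $(\Delta/x)^\epsilon$, $0<\epsilon<1$, then every such estimator has a compatible distribution on which its expected saving stays below a constant at all sample sizes. For accrual rate $\rho\in(0,1)$, we show that the redundancy of Good-Turing is asymptotic to $\frac12k(k+\rho)\log n$, and that no such estimator lowers this coefficient on all distributions of that rate.**

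## I. INTRODUCTION

Let $X_1,X_2,\dots$ be independent draws from a distribution $\mathbb P=(p_1,p_2,\dots)$, and fix an integer $k\ge1$. Let $Y_{n+1}$ be the number of times the symbol $X_{n+1}$ occurs among $X_1,\dots,X_n$, capped at $k$.

**Definition.** The vector of rare masses $M_n=(M_{n,0},\dots,M_{n,k})$ is the conditional law of $Y_{n+1}$ given $X_1,\dots,X_n$.

Thus $M_{n,0}$ is the missing mass, and the case $k=1$ concerns it alone. A small fixed $k$ reflects the use of Good-Turing in language models [2]. Ohannessian and Dahleh [1] asked for which distributions the Good-Turing estimator is worth using, when something is known about the tail of $\mathbb P$. They compared it with estimators that ignore the sample. We compare it with all estimators that ignore the names of the symbols.

### A. Estimator Performance

The *pattern* of a sample records which observations are equal to which. Throughout, an *estimator* is a sequence of probability vectors $\hat M_n$ on $\{0,\dots,k\}$, each a function of the pattern of $X_1,\dots,X_n$. Logarithms are natural, and $D$ is relative entropy. We write $d^2(u,v)=\sum_r(\sqrt{u_r}-\sqrt{v_r})^2$, which is at most $D(u\|v)$.

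**Definition.** The loss and the redundancy of an estimator are
$$L_n(\hat M)=-\sum_{m=0}^{n-1}\log \hat M_{m,Y_{m+1}},\qquad R_n(\hat M,\mathbb P)=\sum_{m=0}^{n-1}\mathbf E\,D(M_m\|\hat M_m).$$

The redundancy is the expected loss in excess of that of the true vectors $M_m$.

### B. The Good-Turing Estimator

Let $K_{n,r}$ be the number of symbols seen exactly $r$ times. We use Good's estimator [3], with one added to each numerator so that the loss is finite.

**Definition.** The Good-Turing estimator is
$$G_{n,r-1}=\frac{rK_{n,r}+1}{n+k+1}\quad(1\le r\le k),\qquad G_{n,k}=1-\sum_{r<k}G_{n,r}.$$

Good-Turing estimates the missing mass consistently in relative error under regularly varying heavy tails [4], [5], while no estimator does so for all distributions [6].

Three optimality results are closest to ours. Zhang [7] proved its asymptotic efficiency in Poisson mixtures. Favaro and Naulet [8] proved that its rate is minimax over power laws whose remainder exponent is below half the tail index. Yi and You [9] proved that it is minimax to first order in squared error. Each of these treats one sample size at a time, up to a constant factor or a factor $1+o(1)$. We need an additive bound that holds at all sample sizes on a single distribution.

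Logarithmic loss for the entire next symbol is studied in [10], [11]. That problem also involves large counts, where Good-Turing can be beaten [11].

### C. Trivial Estimators and Partial Information

As in [1], an estimator is *trivial* if it is a function of $n$ only. We represent partial information by a class of distributions, and any estimator may be tailored to the class.

**Definition.** $G$ is *improvable* on a class if some estimator $\hat M$ satisfies $\sup_n[R_n(G,\mathbb Q)-R_n(\hat M,\mathbb Q)]=\infty$ for every $\mathbb Q$ in the class. Otherwise it is *unimprovable*.

An unbounded saving counts as an improvement, however slowly it grows.

### D. Overview of Results

Our classes specify the accrual function $F$ to within a tolerance $\Delta$. For positive lower accrual rate, we show that improvability is decided by the integral $\int_0F/\Delta^2\,dx$, up to a factor $(\Delta/x)^\epsilon$ in the integrand. On the divergent side, the improvement comes from a trivial estimator. On the convergent side, $G$ is unimprovable, and estimators that stray from it pay for doing so.

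For example, suppose we know that $F(x)$ is asymptotic to a given multiple of $x^\rho$, with $0<\rho\le 1$. The test then reduces to $\rho<1$, which is the boundary found in [1]. The test also decides cases on that boundary. For the tail of $p_i\propto\exp(-i^\kappa)$, with $0<\kappa\le1$, $G$ is unimprovable exactly when $\kappa<1/2$.

Section II defines the classes. Section III-A computes the redundancy of $G$. Sections III-B and III-C prove the two sides of the test, and Section IV concludes.

## II. ACCRUAL FUNCTION AND TOLERANCES

**Definition** ([1]). The accrual function of $\mathbb P$ is $F(x)=\sum_{p_i\le x}p_i$. The lower and upper accrual rates $\underline\rho$ and $\overline\rho$ are the lower and upper limits of $\log F(x)/\log x$ as $x\to0$. When they agree, their value is the accrual rate $\rho$.

Since $F(p_i)\ge p_i$, infinite support forces $\underline\rho\le1$. No infinitely supported distribution therefore has both rates above one, and light tails call for a finer description than rates provide.

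**Definition.** A *tolerance* for $\mathbb P$ is a positive nondecreasing function $\Delta$ on $(0,1]$, with $\Delta\le F$ near $0$, such that
$$c\,(x/y)^A\le \Delta(x)/\Delta(y)\le C\,(x/y)^\alpha\qquad(x\le y)\tag{1}$$
for some positive $c,C,\alpha,A$. It defines the class
$$\mathcal N(\mathbb P,\Delta)=\{\mathbb Q:\ F_{\mathbb Q}(x)-F(x)=o(\Delta(x))\text{ as }x\to0\}.$$

Every member has $F_{\mathbb Q}\sim F$, and hence the same accrual rates as $\mathbb P$. If $F$ itself satisfies (1), then $\mathcal N(\mathbb P,F)$ consists of all $\mathbb Q$ with $F_{\mathbb Q}\sim F$. If $\delta>\overline\rho$, then $x^\delta$ is a tolerance, with no regularity needed of $F$. We write
$$a(t)=t\,\Delta(1/t),$$
which is roughly the number of symbols of mass $1/t$ that the tolerance leaves undetermined.

A heuristic explains the integral. At sample size $1/x$, the noise in $G$ is about $\sqrt{xF(x)}$, while the class locates the mean to within $\Delta(x)$. Confining a normal mean to a long interval reduces the risk by a fraction of order (noise/length)$^2$ [12]. Summing $xF(x)/\Delta(x)^2$ over dyadic $x$ gives the integral.

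## III. DISTRIBUTION DEPENDENCE

Below, $c$ and $C$ are positive constants that may change from line to line. They do not depend on the sample size or on the competing estimator. Estimates are meant for large $t$ or $n$.

A quantity is *negligible* if it is $O(t^{-m})$ for every $m$, and an event is negligible if its probability is. The variables that we discard on such events have polynomially bounded moments, so their contribution is negligible too.

### A. Behavior of $R_n$

Let the sample size $N$ be Poisson with mean $t$, so that the counts of different symbols are independent. Put $\pi_r(\lambda)=e^{-\lambda}\lambda^r/r!$ and $\Phi_r(t)=\sum_i\pi_r(tp_i)$. For $1\le r\le k$, put
$$K_r=K_{N,r},\qquad \Lambda_r=tM_{N,r-1},\qquad \xi_r=rK_r-\Lambda_r.$$
The identity $\lambda\pi_{r-1}(\lambda)=r\pi_r(\lambda)$ gives $\mathbf E\Lambda_r=r\,\mathbf EK_r=r\Phi_r$, and also
$$\operatorname{Var}\Lambda_r\le r(r+1)\Phi_{r+1},\qquad \mathbf E\xi_r^2=r^2\Phi_r+r(r+1)\Phi_{r+1},\qquad t\Phi_r'=r\Phi_r-(r+1)\Phi_{r+1}.\tag{2}$$

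**Lemma 1.** *Let $\mathbb P$ have infinite support and $\underline\rho>0$, and let $1\le r\le k$.*

*(i) We have $\Phi_r\le t^{1-\underline\rho+o(1)}$. Up to a negligible term, $(r+1)\Phi_{r+1}\le\Phi_r\log^2t$.*

*(ii) We have $\Phi_1\ge tF(1/t)/e$. If the accrual rate $\rho$ exists, then $\Phi_r=t^{1-\rho+o(1)}$.*

*(iii) Outside a negligible event, $|N-t|\le\sqrt t\log t$ and*
$$|K_r-\Phi_r|+|\Lambda_r-r\Phi_r|\le\sqrt{1+\Phi_r}\,\log^4t.$$

*Proof.* At most $t$ symbols have $tp_i>\log^2t$. They contribute negligibly to $\Phi_r$ and $\Phi_{r+1}$, and outside a negligible event each is seen more than $k$ times. The remaining symbols contribute at most $tF(t^{-1}\log^2t)$ to
$$r\Phi_r=t\sum_ip_i\,\pi_{r-1}(tp_i),\tag{3}$$
and they satisfy $(r+1)\pi_{r+1}\le\pi_r\log^2t$. This proves (i).

Their summands in $\Lambda_r$ are at most $\log^2t$, with total variance at most $r\Phi_r\log^2t$. Bernstein's inequality, applied to $\Lambda_r$, $K_r$ and $N$, gives (iii).

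The first claim of (ii) follows from (3). For the second, fix $\gamma>0$. The symbols with $t^{-1-\gamma}<p_i\le1/t$ have total mass $t^{-\rho+o(1)}$, and each has $\pi_{r-1}(tp_i)\ge ct^{-\gamma(r-1)}$. Use (3), and let $\gamma\to0$. □

**Lemma 2.** *Under the assumptions of Lemma 1, suppose that $\Phi_r\ge t^c$ for $1\le r\le k$. Let $H_r$ denote either $rK_r$ or $r\Phi_r$. Suppose that the entries of $\hat M_n$ are at least $(n+2)^{-C}$, and that outside a negligible event*
$$t\hat M_{N,r-1}=H_r+O(t^{-c}\sqrt{\Phi_r})\qquad(1\le r\le k).$$
*Then*
$$R_n(\hat M,\mathbb P)=\sum_{r=1}^k\int_1^n\frac{\mathbf E(H_r-\Lambda_r)^2}{2r\Phi_r}\,\frac{dt}t+\mathrm{const}+o(1).$$

*Proof.* By Taylor's theorem, $D(u\|v)=\sum_r(u_r-v_r)^2/(2z_r)$ with $z_r$ between $u_r$ and $v_r$. Apply this to $M_N$ and $\hat M_N$. By Lemma 1, outside a negligible event,
$$tz_{r-1}=r\Phi_r\,(1+O(t^{-c})),\qquad |H_r-\Lambda_r|\le C\sqrt{\Phi_r}\log^4t\qquad(1\le r\le k).$$
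Also $z_k\ge1/2$, so the last coordinate contributes $O(t^{-2}\log^8t\sum_r\Phi_r)=O(t^{-1-c})$. Hence
$$t\,\mathbf E D(M_N\|\hat M_N)=\sum_{r=1}^k\frac{\mathbf E(H_r-\Lambda_r)^2}{2r\Phi_r}+O(t^{-c}).\tag{4}$$

Since $\int_0^t\pi_n(s)\,ds=\Pr\{N>n\}$, the integral of $\mathbf ED(M_N\|\hat M_N)$ up to time $t$ equals $\mathbf E R_N$. The sequence $R_n$ is nondecreasing and $O(n\log n)$. So, up to $o(1)$, it lies between the values of this integral at $t=n\pm n^{2/3}$. These two values differ by $o(1)$, because (4) is $O(\log^2t)$ by (2) and Lemma 1(i). □

**Theorem 1.** *Let $0<\underline\rho\le\overline\rho<1$. If $k\ge2$, assume also that $\underline\rho=\overline\rho$. Then*
$$R_n(G,\mathbb P)=\frac{k^2}2\log n+\frac12\sum_{r<k}\log\frac1{\mathbf E[M_{n,r}]}+\mathrm{const}+o(1).$$
*In particular, accrual rate $\rho\in(0,1)$ gives $R_n(G,\mathbb P)\sim\frac12k(k+\rho)\log n$.*

*Proof.* Lemma 1 gives $t^c\le\Phi_r\le t^{1-c}$. It also gives $tG_{N,r-1}=rK_r+O(1+\Phi_rt^{-1/2}\log t)$ outside a negligible event. So Lemma 2 applies with $H_r=rK_r$. By (2), its integrand is an exact derivative:
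$$\frac{\mathbf E\xi_r^2}{2r\Phi_r\,t}=\frac rt-\frac{\Phi_r'}{2\Phi_r}.$$
Therefore $R_n=\sum_{r=1}^k\big(r\log n-\frac12\log\Phi_r(n)\big)+\mathrm{const}+o(1)$.

Finally, $\mathbf E[M_{n,r-1}]\sim r\Phi_r(n)/n$ by (3). Indeed, the binomial and Poisson probabilities of $r-1$ have ratio tending to one uniformly for $np_i\le\log^2n$, and the other symbols contribute negligibly. □

### B. Performance of $G_n$

We now come to the main result.

**Theorem 2.** *Let $\underline\rho>0$, and let $\Delta$ be a tolerance for $\mathbb P$. Suppose that for some $\epsilon\in(0,1)$,*
$$\int_0^1\frac{F(x)}{\Delta(x)^2}\Big(\frac{\Delta(x)}x\Big)^{\epsilon}dx<\infty.\tag{5}$$
*Then there is a prior $\Pi$ on $\mathcal N(\mathbb P,\Delta)$ with the following property. For every $k$ there is a constant $C$ such that every estimator $\hat M$ satisfies*
$$\mathbf E\,\sup_{n\ge0}\Big[L_n(G)-L_n(\hat M)+\frac12\sum_{m<n}d^2(\hat M_m,G_m)\Big]\le C,\tag{6}$$
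*where $\mathbb Q$ is drawn from $\Pi$ and the sample from $\mathbb Q$. In particular, for every estimator, some $\mathbb Q\in\mathcal N(\mathbb P,\Delta)$ has $R_n(\hat M,\mathbb Q)\ge R_n(G,\mathbb Q)-C$ for all $n$.*

We construct a prior whose Bayes forecasts have finite total divergence from $G$. Step 3 uses the integration by parts that underlies the van Trees inequality [13]. It also uses finite differences of Poisson likelihoods, as does [9]. Step 6 is a standard martingale argument, of the kind used in prequential statistics [14].

*Proof.* **Step 1: a reduction.** Condition (5) says that
$$f(t)=tF(1/t)\,a(t)^{\epsilon-2}$$
is integrable on $[1,\infty)$ against $dt/t$. By (1), $f(t)\le Cf(s)$ for $t/2\le s\le t$. So $f(t)\to0$ and $\sum_jf(2^j)<\infty$. Since $f\ge a^{\epsilon-1}$ for large $t$, we get $a(t)\to\infty$.

Now $\Delta^{1-\epsilon/3}x^{\epsilon/3}$ is a tolerance, is $o(\Delta)$, and satisfies (5) with $\epsilon/3$ in place of $\epsilon$. Replacing $\Delta$ by it, we need only a prior under which $F_{\mathbb Q}-F=O(\Delta)$.

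**Step 2: the prior.** Let $\theta_j$ be independent, with density $g(u)=30(u-1)^2(2-u)^2$ on $[1,2]$. This density vanishes at the endpoints and has $\int (g')^2/g<\infty$. Put $a_j=a(2^j)$ and
$$\nu_\theta=\sum_{p_i\le2^{-J}}\delta_{p_i}+\sum_{j\ge J}\theta_ja_j\,\delta_{2^{-j}}.$$
By (1), for $x\le2^{-J}$ and uniformly in $\theta$,
$$\int_{(0,x]}y\,\nu_\theta(dy)=F(x)+O(\Delta(x)).\tag{7}$$
Fix $J$ so large that $\Delta\le F$ on $(0,2^{-J}]$ and $\int y\,\nu_\theta(dy)\le1/4$ for all $\theta$.

Given $\theta$, let $\mathcal W$ be a Poisson multiset of weights with intensity $\nu_\theta$, and let $Z$ be their sum. Call this the *free law*, and write $\mathbf E^0$ for its expectation. Reweight it in proportion to $\omega(Z)=(1-2Z)_+$. Since $\mathbf E^0\omega(Z)\ge1/2$, the resulting density is at most $2$. Under the reweighted law, let $\mathbb Q$ consist of the weights in $\mathcal W$ and one *head* symbol of mass $1-Z\ge1/2$. This defines $\Pi$.

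Under the free law and given $\theta$, the sum of the weights not exceeding $x$ has independent increments in $x$. Its mean is (7), and its variance is at most $CxF(x)$. By Kolmogorov's inequality, the probability that it deviates from its mean by more than $\Delta(2^{-j})$ somewhere on $(0,2^{-j}]$ is at most $Cf(2^j)$. The Borel-Cantelli lemma gives $F_{\mathbb Q}-F=O(\Delta)$ almost surely.

Write $a=a(t)$, and let $\bar\Phi_r(t)$ be the value of $\int\pi_r(tx)\,\nu_\theta(dx)$ at $\theta\equiv1$. For any $\theta$, this integral lies in $[\bar\Phi_r,2\bar\Phi_r]$. The index $j$ with $t2^{-j}\in[1,2)$ alone contributes at least $ca/r!$, with $c$ independent of $r$.

For an upper bound, use $\pi_{r-1}(\lambda)\le Ce^{-\lambda/2}$, then (7) and (1). Up to a negligible term,
$$\bar\Phi_r\,a^{\epsilon-2}\le C\sum_{1\le m\le t}e^{-m/2}\,tF(m/t)\,a^{\epsilon-2}\le C\sum_{1\le m\le t}e^{-m/2}m^{1+2A}f(t/m).$$
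Together with the argument of Lemma 1(i), this shows that for each fixed $r\ge1$,
$$ca\le\bar\Phi_r\le\min\{Ca^2,\ t^{1-c}\},\qquad\int_1^\infty\bar\Phi_r\,a^{\epsilon-2}\,\frac{dt}t<\infty.\tag{8}$$

**Step 3: the error of Good-Turing is almost unpredictable.** Work under the free law, and give each $x\in\mathcal W$ a Poisson count with mean $tx$. Call $x$ *small* if $x\le t^{-1/2}$, and *large* otherwise. Let $K'_s$ be the number of small weights with count $s$. Fix $r\le k$, and let $\xi'$ be the contribution of the small weights to $\xi_r$.

Let $\mathcal G$ be generated by $(K_s')_{s\ge1}$ and by the large weights together with their counts. We claim that
$$\sigma:=\big\|\mathbf E^0[\xi'\mid\mathcal G]\big\|_2\le C\,\bar\Phi_r\,a^{\epsilon/2-1}.\tag{9}$$

The large weights are independent of the small weights and of the $\theta_j$ that govern the small weights. Given $\theta$, the $K'_s$ are independent Poisson variables with means
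$$\varphi_s=\int_{x\le t^{-1/2}}\pi_s(tx)\,\nu_\theta(dx)\ \ge\ ca/s!.$$
Put $\zeta_s=K_s'/\varphi_s-1$ for $s\ge1$, and $\zeta_0=0$. Given $\theta$ and $\mathcal G$, the unseen small weights have mean total $\varphi_1/t$. For $r\ge2$, each small weight with count $r-1$ has mean $r\varphi_r/(t\varphi_{r-1})$. In both cases,
$$\mathbf E^0[\xi'\mid\theta,\mathcal G]=r\varphi_r(\zeta_r-\zeta_{r-1}).\tag{10}$$

Take $j$ with $\lambda_j=t2^{-j}\le1$. The likelihood of $(K_s')$ is $\prod_se^{-\varphi_s}\varphi_s^{K'_s}/K'_s!$. Its logarithmic derivative in $\theta_j$ is $a_jS_j$, where
$$S_j=\sum_{m\ge1}\pi_m(\lambda_j)\zeta_m.$$
The product of $\varphi_r$, the likelihood and $g(\theta_j)$ vanishes at $\theta_j=1$ and $\theta_j=2$. Its derivative in $\theta_j$ therefore integrates to zero, which gives
$$\mathbf E^0[\varphi_rS_j\mid\mathcal G]=-\pi_r(\lambda_j)-\frac1{a_j}\mathbf E^0\Big[\varphi_r\frac{g'(\theta_j)}{g(\theta_j)}\,\Big|\,\mathcal G\Big].$$
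Consequently
$$\big\|\mathbf E^0[\varphi_rS_j\mid\mathcal G]\big\|_2\le1+C\bar\Phi_r/a_j.\tag{11}$$

We next recover each $\zeta_s$, $1\le s\le k$, from a few of the $S_j$. Put $\tau=\epsilon/(2k+2A)$, and fix an integer $\ell\ge k+1/\tau$. Choose $j_0$ so that $\eta=\lambda_{j_0}$ lies in $(a^{-\tau}/2,\,a^{-\tau}]$. Since Vandermonde matrices are invertible, there are constants $b_0,\dots,b_{\ell-1}$ with
$$\sum_lb_l2^{-lm}=\mathbf 1_{m=s}\qquad(1\le m\le\ell).$$
Set $c_l=s!\,\eta^{-s}\exp(\eta2^{-l})\,b_l$. Then $|c_l|\le C\eta^{-k}$, and
$$\sum_{l<\ell}c_lS_{j_0+l}=\zeta_s+\sum_{m>\ell}e_m\zeta_m,\qquad|e_m|\le C\eta^{m-k}/m!.$$
Given $\theta$, the $\zeta_m$ are independent and centered, with variances $1/\varphi_m\le Cm!$. So the last sum has $L^2$ norm at most $C\eta^{\ell-k}\le C/a$. By (1), $a_{j_0+l}\ge c\eta^Aa$. Now (11) and $\bar\Phi_r\ge ca$ give
$$\big\|\mathbf E^0[\varphi_r\zeta_s\mid\mathcal G]\big\|_2\le C\eta^{-k-A}\,\bar\Phi_r/a\le C\bar\Phi_r\,a^{\epsilon/2-1}.$$
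With (10), this proves (9).

**Step 4: restoring the head symbol.** Given $\theta$, the variable $\xi'$ is a centered compound Poisson sum under the free law. Its second and fourth cumulants are bounded by multiples of $\varphi_r+\varphi_{r+1}$ and $\varphi_r+\varphi_{r+3}$. By (8), $\|\xi'\|_4\le Ca$.

The proof of Lemma 1(i) and (iii) also applies to $\mathcal W$, uniformly in $\theta$, because Bernstein's inequality holds for compound Poisson sums. Put $\beta=\bar\Phi_r^{1/2}\log^5t$. Then $|\xi'|\le\beta$ outside a negligible event, and $\|\xi'\|_2\le C\beta$. All these bounds persist under $\Pi$, whose density is at most $2$.

From now on, $\mathbf E$ refers to $\Pi$. Let $\psi$ be $\mathbf E[\xi'\mid\text{pattern}]$, clipped to $[-\beta,\beta]$. Given the counts, the sample is in uniformly random order. So $\psi$ depends only on the multiset of nonzero counts, and we may write it as $\psi(\mathcal G,h)$, where $h$ is the count of the head. Define
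$$\Psi(z)=\omega(z)\sum_h\pi_h\big(t(1-z)\big)\,\psi(\mathcal G,h)\quad(0\le z\le\tfrac12),\qquad\Psi(z)=0\quad(z>\tfrac12).$$
Since $\sum_h|\pi_h'(\lambda)|\le\lambda^{-1/2}$, this function is Lipschitz with constant $C\beta\sqrt t$.

Let $\hat Z$ be the sum of the large weights plus $t^{-1}\sum_ssK_s'$. It is $\mathcal G$-measurable, and
$$\mathbf E^0(Z-\hat Z)^2\le CF(t^{-1/2})/t\le t^{-1-c}.$$
Under the free law, therefore, $\|\Psi(Z)-\Psi(\hat Z)\|_2\le C\beta t^{-c}$. Jensen's inequality gives $\mathbf E^0\Psi(Z)^2\le\mathbf E\psi^2$. Since $\Psi(\hat Z)$ is $\mathcal G$-measurable and $\sigma\le C\beta$, we obtain
$$\mathbf E\psi^2\le\mathbf E[\xi'\psi]\le2\big|\mathbf E^0[\xi'\Psi(Z)]\big|\le2\sigma\,(\mathbf E\psi^2)^{1/2}+C\beta^2t^{-c}.$$
By Jensen's inequality again, the mean squared effect of clipping is at most $\mathbf E(|\xi'|-\beta)_+^2$, which is negligible. Hence
$$\mathbf E\big(\mathbf E[\xi'\mid\text{pattern}]\big)^2\le C\bar\Phi_r^2\,a^{\epsilon-2}+C\bar\Phi_rt^{-c}.\tag{12}$$

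**Step 5: finite total divergence.** Let $B_n=\mathbf E[M_n\mid\text{pattern}]$ be the Bayes forecast. Put
$$V_r=(N+k+1)(G_{N,r-1}-B_{N,r-1}).$$
This is the conditional expectation, given the pattern, of $\xi_r+1+(t-N-k-1)\Lambda_r/t$. Outside a negligible event, $\xi_r=\xi'$ and the last term is at most $t^{-c}\bar\Phi_r^{1/2}$ in absolute value. So (12) and (8) give
$$\frac{\mathbf EV_r^2}{\bar\Phi_r}\le C\big(\bar\Phi_ra^{\epsilon-2}+t^{-c}+a^{-1}\big),\qquad\|V_r\|_4\le Ca.$$

We use $D(u\|v)\le\sum_r(u_r-v_r)^2/v_r$. Outside a negligible event, $N\ge t/2$ and $G_{N,k}\ge1/2$, and then
$$t\,D(B_N\|G_N)\le C\sum_{r=1}^kV_r^2\Big(\frac1{K_r+1}+\frac1t\Big).$$
We always have $D(B_N\|G_N)\le\log(N+k+1)$. The event $K_r<\bar\Phi_r/2$ has probability at most $2e^{-\bar\Phi_r/8}$, and on it we use the Cauchy-Schwarz inequality. The result is
$$t\,\mathbf ED(B_N\|G_N)\le C\sum_{r=1}^k\big(\bar\Phi_ra^{\epsilon-2}+t^{-c}+a^{-1}+a^2e^{-ca}\big).$$
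By (8), the last two terms are bounded by a multiple of the first, and the right side is integrable against $dt/t$. Since $\int_0^\infty\pi_n(t)\,dt=1$,
$$D_\infty:=\sum_{n\ge0}\mathbf ED(B_n\|G_n)=\int_0^\infty\mathbf ED(B_N\|G_N)\,dt<\infty.$$

**Step 6: comparison with any estimator.** In the filtration of patterns, $B_n$ is the conditional law of $Y_{n+1}$. Put $W_n=L_n(G)-L_n(B)$. Then $e^{-W_n}$ is a supermartingale and $\mathbf EW_n\le D_\infty$, so $\mathbf EW_n^+\le D_\infty+1$.

Suppose $W$ first exceeds a level $u$ by time $n$. By Markov's inequality, $W_n>u-\log2$ with conditional probability at least $1/2$. Integrating over $u$ and letting $n\to\infty$ gives $\mathbf E\sup_nW_n\le2D_\infty+4$.

Next, $\sum_r\sqrt{u_rv_r}=1-d^2(u,v)/2\le e^{-d^2(u,v)/2}$. So the exponential of one half of
$$L_n(B)-L_n(\hat M)+\sum_{m<n}d^2(\hat M_m,B_m)$$
is a supermartingale starting at one. By the maximal inequality, the supremum of the displayed quantity has mean at most $2$.

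Finally, $\frac12d^2(\hat M_m,G_m)\le d^2(\hat M_m,B_m)+D(B_m\|G_m)$. Adding the three bounds proves (6), with $C=3D_\infty+6$. For the last claim, choose $\mathbb Q$ for which the expectation in (6), conditional on $\mathbb Q$, is at most $C$. □

The prior does not depend on the estimator. Hence, for $\Pi$-almost every $\mathbb Q$, each of the countably many computable estimators saves only a bounded amount. Inequality (6) also gives a form of uniqueness. Almost surely under $\Pi$, if $\sum_md^2(\hat M_m,G_m)=\infty$ then $L_n(\hat M)-L_n(G)\to\infty$.

### C. Performance of Trivial Estimators

**Theorem 3.** *Let $\underline\rho>0$, let $\Delta$ be a tolerance for $\mathbb P$, and suppose that $\int_0^1F/\Delta^2\,dx=\infty$. Then there are deterministic $T_n\in[0,1]$ and $w_n\in[0,\frac12]$ such that the estimator*
$$\hat M_{n,0}=(1-w_n)G_{n,0}+w_nT_n,\qquad\hat M_{n,r}=G_{n,r}\,\frac{1-\hat M_{n,0}}{1-G_{n,0}}\quad(r\ge1)$$
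*satisfies $R_n(G,\mathbb Q)-R_n(\hat M,\mathbb Q)\to\infty$ for every $\mathbb Q\in\mathcal N(\mathbb P,\Delta)$.*

*Proof.* Write $n'=n+k+1$ and $a=a(n+1)$, and let $\Phi=\Phi_1(n+1)$ be computed from $\mathbb P$. Set $T_n=\Phi/n'$ and $v_n=\Phi/(\Phi+a^2)$.

By Lemma 1(ii) and (1), for $2^{j-1}\le n+1\le2^j$ we have $\Phi/a^2\ge c\,2^{-j}F(2^{-j})/\Delta(2^{-j})^2$. These lower bounds have infinite sum over $j$, so $\sum_nv_n/n=\infty$. The indices with $v_n<\log^{-2}n$ contribute only a finite amount. We can therefore choose $w_n=o(v_n)$, vanishing at those indices, with $\sum_nw_n/n=\infty$.

Fix $\mathbb Q$ in the class. Integrating (3) by parts, and using dominated convergence with (1), gives for each fixed $r$
$$r\big(\Phi_r^{\mathbb Q}(t)-\Phi_r(t)\big)=-t\int_0^\infty\pi_{r-1}'(u)\,(F_{\mathbb Q}-F)(u/t)\,du=o(a(t)).\tag{13}$$
Since $a(t)\le e\Phi_1(t)$, it follows that $\Phi_1^{\mathbb Q}\sim\Phi_1$.

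For the rest of this proof, write $M=M_{n,0}$, $G=G_{n,0}$, $T=T_n$ and $K=K_{n+1,1}$. We have $\log(1+u)\ge u-u^2$ for $u\ge-1/2$. So the expected saving at step $n$ is at least $w_n(I_1+I_2)-w_n^2(J_1+J_2)$, where
$$I_1=\mathbf E\frac{(T-G)(M-G)}G,\qquad I_2=\mathbf E\frac{(T-G)(M-G)}{1-G},$$
$$J_1=\mathbf E\frac{M(T-G)^2}{G^2},\qquad J_2=\mathbf E\frac{(T-G)^2}{(1-G)^2}.$$

By exchangeability, for any function $\chi$ on the positive integers,
$$(n+1)\,\mathbf E[M\chi(K_{n,1}+1)]=\mathbf E[K\chi(K);\,K\ge1].$$
Also $\mathbf EK_{n,1}=n\,\mathbf EM_{n-1,0}\ge n\,\mathbf EM$, and $I_1=T(\mathbf E[M/G]-1)+\mathbf E[G-M]$. These facts give
$$n'I_1\ge1-(k+1)\mathbf EM-\Phi\Pr\{K=0\},\qquad(n+1)J_1=\mathbf E\Big[\frac{(\Phi-K)^2}K;\,K\ge1\Big].$$

We bound nonnegative expectations by their Poisson counterparts. In either model, the symbols of mass above $n^{-1/2}$ are all seen at least twice, outside a negligible event. The law of the other counts at sample size $n$ has a density with respect to the Poisson model at $t=n$. By Stirling's formula, this density is at most
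$$\max_h\pi_h\big(n-nF_{\mathbb Q}(n^{-1/2})\big)\big/\pi_n(n)=1+o(1).$$
The same holds at sample size $n+1$.

In the Poisson model, $K$ is a sum of independent indicators, with mean $\mu=\Phi+o(a)\sim\Phi$. So $\Pr\{K=0\}\le e^{-\mu}$, $\operatorname{Var}K\le\mu$, and $\Pr\{K<\mu/2\}\le e^{-\mu/8}$. Splitting $J_1$ at $K=\mu/2$, we obtain
$$nI_1\ge1-e^{-1}-o(1),\qquad nJ_1\le C(1+a^2/\Phi)=C/v_n.$$

For the other two terms, $G\le1/2$ outside a negligible event, and $1-G\ge1/n'$ always. By (2), Lemma 1(i) and $|\Phi_1'|\le1$,
$$n^2\,\mathbf E(M-G)^2\le C(1+\Phi)\log^2n,\qquad n^2\,\mathbf E(T-G)^2\le C(1+\Phi+a^2).$$
When $w_n>0$, we have $a^2\le\Phi\log^2n$. As $\Phi\le n^{1-c}$, it follows that $|I_2|+J_2=o(1/n)$ at those indices.

The expected saving is thus at least $w_n/(2n)$ for all large $n$. At each earlier step it is at least $-\log2$. Summing over $n$ completes the proof. □

For the usual tails, Theorems 2 and 3 leave no gap.

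**Corollary 1.** *Let $F(x)\asymp x^\rho\log^b(1/x)$ near $0$, with $0<\rho\le1$. Then $G$ is unimprovable on $\{\mathbb Q:F_{\mathbb Q}\sim F\}$ if and only if $\int_0^1dx/F(x)<\infty$, that is, if and only if $\rho<1$ or $b>1$.*

*Proof.* Take $\Delta=F$. If $\rho<1$ or $b>1$, then (5) holds for small $\epsilon$. Otherwise Theorem 3 applies. □

For $p_i\propto\exp(-i^\kappa)$ with $0<\kappa\le1$, we have $F(x)\asymp x\log^{1/\kappa-1}(1/x)$. This gives the threshold $\kappa=1/2$ stated in the introduction.

**Corollary 2.** *Let $\mathbb P$ have accrual rate $\rho\in(0,1)$, and let $\delta>\rho$. On $\mathcal N(\mathbb P,x^\delta)$, $G$ is unimprovable if $\delta<\frac{1+\rho}2$, and improvable if $\delta>\frac{1+\rho}2$. If $F(x)\asymp x^\rho$, it is improvable at equality. Moreover, for every estimator, some $\mathbb Q$ with $F_{\mathbb Q}\sim F$ has*
$$\liminf_{n\to\infty}\frac{R_n(\hat M,\mathbb Q)}{\log n}\ge\frac{k(k+\rho)}2.$$

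*Proof.* Here $F/\Delta^2=x^{\rho-2\delta+o(1)}$. In the case of equality with $F\asymp x^\rho$, it is of order $1/x$. Apply Theorems 2 and 3, and then apply Theorem 1 to $\mathbb Q$. □

The condition $\delta<(1+\rho)/2$ corresponds to the restriction on the remainder exponent in [8]. Purely trivial estimators change their behavior at the same point.

**Theorem 4.** *Let $\mathbb P$ have accrual rate $\rho\in(0,1)$. If $\delta>\frac{1+\rho}2$, then there is a trivial estimator $T$ such that every $\mathbb Q\in\mathcal N(\mathbb P,x^\delta)$ satisfies*
$$R_n(T,\mathbb Q)\le R_n(G,\mathbb Q)-\frac{k(k+1)}4\log n+O(1).$$

*Conversely, let $\delta>\rho$ and $0<\gamma<1+\rho-2\delta$. Then there is a $\mathbb Q\in\mathcal N(\mathbb P,x^\delta)$ such that every trivial estimator $T$ has $R_n(T,\mathbb P)+R_n(T,\mathbb Q)\ge n^\gamma$ for large $n$.*

*Proof.* For the forward statement, let $T_{n,r-1}=r\Phi_r(n+1)/(n+1)$ for $1\le r\le k$, computed from $\mathbb P$. Let $T_{n,k}$ be the remainder, which is positive by (3).

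By (2) and Lemma 1, $|t\Phi_r'/\Phi_r|\le C\log^2t$. By (13), $\Phi_r^{\mathbb Q}-\Phi_r=o(t^{1-\delta})=O(t^{-c}\sqrt{\Phi_r})$. Together with $|N-t|\le\sqrt t\log t$, this shows that Lemma 2 applies under $\mathbb Q$, with $H_r=r\Phi_r^{\mathbb Q}$. By (2), $\mathbf E\xi_r^2-\operatorname{Var}\Lambda_r\ge r^2\Phi_r^{\mathbb Q}$. So the $r$th integrand of Lemma 2 is smaller for $T$ than for $G$ by at least $r/(2t)$. Integrate, and sum over $r$.

For the converse, choose $\delta'>\delta$ with $\gamma<1+\rho-2\delta'$. Form $\mathbb Q$ by adding $\lceil2^{j(1-\delta')}\rceil$ symbols of mass $2^{-j}$ for all large $j$, taking their total mass from the largest $p_i$. Then $\mathbb Q$ lies in the class. The two expected missing masses are $n^{-\rho+o(1)}$, and they differ by at least $cn^{-\delta'}$. By convexity of $D$ and the bound $d^2\le D$, the two redundancies at step $n$ add up to at least
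$$\tfrac12\Big(\sqrt{\mathbf E_{\mathbb Q}M_{n,0}}-\sqrt{\mathbf E_{\mathbb P}M_{n,0}}\Big)^2\ge n^{\rho-2\delta'-o(1)}.$$
Summing over the steps gives the claim. □

### D. Remarks

The test is silent when $\int_0 F/\Delta^2\,dx$ converges but (5) fails for every $\epsilon\in(0,1)$. It also excludes $\underline\rho=0$. The order $k$ is fixed throughout, so nothing here argues against smoothing at large counts.

Theorem 2 concerns estimators that see only the pattern. Names that reveal something about the probabilities of the symbols are a different kind of information.

Unimprovability is a property of a class. As Theorem 4 shows, an estimator may still do better on a narrower subclass, and Theorem 2 says that any such subclass has prior probability zero.

## IV. CONCLUSION

We measured the Good-Turing estimator by its total logarithmic loss, against competitors that ignore the names of symbols and know the accrual function to a given tolerance. Apart from the gap noted above, and for positive lower accrual rate, there are two cases. Either a blend with a trivial estimator saves an unbounded amount throughout the class, or no estimator does. The trivial estimators of [1] are thus enough to detect whether an improvement exists.

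For accrual rate $\rho\in(0,1)$, the best coefficient of $\log n$ in the redundancy is $k(k+\rho)/2$. Good-Turing attains it without knowing $\rho$.

Ohannessian and Dahleh observed that Good-Turing results from plugging a crude empirical accrual rate into $n^{-\rho}$. One might expect a better estimate of the rate to give a better forecast. Corollary 2 shows that, in the sense studied here, it does not. Good-Turing remains unimprovable even when we know $\rho$ exactly, and know $F$ itself to within $o(x^\delta)$ for any $\delta$ between $\rho$ and $(1+\rho)/2$.
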